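# Short Proofs of Sharp Credit Bounds for Sparse-Reward Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from a single team outcome needs local credit that is both accurate and strong enough to be useful. Bui, Mai and Nguyen prove a sharp theorem for each requirement: a trajectory-Fisher bound on the error of local policy gradients, and a floor on the local signal in read-once coordination tasks. Their proof of the floor takes twelve lemmas, including Hessian arguments, boundary estimates and polynomial approximations of logarithms. This note proves it with three short lemmas. The main observation is that one explicit function is log-convex, which reduces the induction step at an AND gate to Cauchy–Schwarz. The proof retains the sharp coefficient, the full parameter range and the equality cases. The gradient bound is also proved in full, from a single orthogonality property.

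## 1 Introduction

When a team is rewarded only at the end of an episode, each agent must extract its own update from a shared outcome. Two things can go wrong. The local updates may deviate from the gradient of the team objective, or the outcome may reveal very little about any individual action. Bui et al. (2025) address these problems in the two main theorems of their paper.

Most of the mathematical difficulty lies in the second theorem, the signal floor. Its natural proof is an induction over an AND/OR formula. However, the theorem assumes a success probability of at most one half, and the inputs of an AND gate need not inherit this assumption. Without it, the inequality is false for coalitions of size two. The original proof therefore carries a discontinuous corrected coefficient through the induction and verifies a two-variable inequality region by region.

This note changes the induction hypothesis. The reciprocal of the sharp coefficient is, up to normalization, the value of a log-convex function at the right endpoint of an interval. It is enough to bound each subformula by the value at *some* point of a corresponding interval. An OR gate keeps such a point, and an AND gate translates it. The point is compared with the endpoint only after the induction is complete.

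The contributions are:

- **A short proof of the sharp signal floor.** One induction covers all coalition sizes and success probabilities. The only numerical comparisons in the proof are $49\log(8/7)>9\log2$ and $5\sqrt2>7$.
- **A compact proof of the sharp local-credit bound.** Revealing actions one at a time makes every cancellation an instance of the same orthogonality. This is a smaller simplification, since the underlying ingredients are those of the original proof.
- **The optimal floor at every exploration level.** The same induction gives the best coefficient when the restrictions on success probability and exploration are both removed.

## 2 Related work

**Local credit in cooperative learning.** Theorems 1 and 2 below, with their extremal examples, are due to Bui et al. (2025), whose proofs are the only earlier ones I know. From their treatment of the floor I retain the gate identities, the single-actor calculation, and the function $B$ with its exponential series. They also study $B(t)/t^2$, showing that it decreases on $(0,\log2]$, and combine this with Cauchy–Schwarz for AND gates of mean above one half. That step is the closest precursor of the present argument. The new ingredients are the global log-convexity of this quotient and the induction hypothesis of Lemma 6. For the gradient bound I retain their telescoping and midpoint estimate. The description of gradient bias through omitted score–reward couplings also appears in Zhao and Li (2026). Everything taken from these papers is proved again here.

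**Read-once formulas.** The equality family consists of the tribes functions of Ben-Or and Linial (1990), and the signal energy is first-level Fourier weight under a product measure (O'Donnell, 2014). Controlling derivatives of a read-once formula by induction over its gates is an established method, used by Boppana (1989) for amplification. O'Donnell and Tan (2013) use a strengthened hypothesis that survives composition to study Fourier entropy.

**Elementary tools.** Log-convexity of positive mixtures of exponentials is classical; see Artin (1964). The other tools are the midpoint and trapezoid bounds for convex functions and the orthogonality of martingale differences.

## 3 Accuracy and strength of local credit

### 3.1 Gradient error under full returns

**Setting.** A Markov game has $n$ agents, stages $h=0,\dots,H-1$, finite state and action sets, and discount $\gamma\in[0,1]$. Given the history up to the state $\mathbf S_h$, the actions $A_{i,h}$ are independent with laws $\pi_{i,\theta}(\cdot\mid o_{i,h})$, where $o_{i,h}$ is a function of $\mathbf S_h$. The policies are differentiable in a possibly shared parameter $\theta$ and positive on fixed supports. Nothing else depends on $\theta$.

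Fix local heads $q_{i,h}(o_{i,h},A_{i,h})$ and $v_{i,h}(o_{i,h})$, a critic $V_h(\mathbf S_h)$, and weights $\alpha_i\ge0$ summing to one. Set $v_{i,H}=V_H=0$. With arguments suppressed, the local rewards, returns and full-return advantages are
$$
r_{i,t}=q_{i,t}-\gamma v_{i,t+1},\qquad
G_i=\sum_{t=0}^{H-1}\gamma^t r_{i,t},\qquad
\widehat A_{i,h}=\sum_{t=h}^{H-1}\gamma^{t-h}(r_{i,t}+\gamma V_{t+1}-V_t).
$$
Let $z_{i,h}=\nabla_\theta\log\pi_{i,\theta}(A_{i,h}\mid o_{i,h})$ and $S=\sum_{h,i}z_{i,h}$. The learned objective, local actor vector and Fisher matrix are
$$
J_{\widehat R}=\mathbb E\sum_i\alpha_iG_i,\qquad
g_L^{(1)}=\mathbb E\sum_{h,i}\gamma^h\alpha_i z_{i,h}\widehat A_{i,h},\qquad
\mathcal I_\pi=\mathbb E[SS^\top].
$$
Write $\|b\|_{\mathcal I_\pi^\dagger}^2=b^\top\mathcal I_\pi^\dagger b$, with $\dagger$ the pseudoinverse. The compatibility errors and their largest span (maximum minus minimum over states) are
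$$
e_{i,h}=\mathbb E_{a\sim\pi_{i,\theta}(\cdot\mid o_{i,h})}\,q_{i,h}(o_{i,h},a)-v_{i,h},\qquad
\varepsilon=\max_{i,\,h<H}\operatorname{span}e_{i,h}.
$$

**Theorem 1 (Sharp local-credit bound; Bui et al.).** *The vector $g_L^{(1)}-\nabla J_{\widehat R}$ lies in the range of $\mathcal I_\pi$, and*
$$
\boxed{\big\|g_L^{(1)}-\nabla J_{\widehat R}\big\|_{\mathcal I_\pi^\dagger}\le\frac\varepsilon2\sum_{t=1}^{H-1}\gamma^t.}
$$
*For every $H\ge2$ and $\gamma>0$, the constant $1/2$ is attained by a two-agent game with nonnegative weights and approached with strictly positive weights.*

Each local return is uniformly close to a variable orthogonal to all the other agents' scores. Appendix A turns this observation into a proof.

### 3.2 Signal in read-once coordination

Let $A_i\sim\operatorname{Bernoulli}(p_i)$ be independent. Let $Y$ be a *read-once* formula: a nonconstant AND/OR expression in which each $A_i$ occurs at most once. A *minimal successful coalition* is an inclusion-minimal set of actors whose activation forces $Y=1$. The *width* of $Y$ is the largest size of such a coalition. Put
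$$
\mu=\mathbb EY,\qquad \mathcal C=\sum_i\operatorname{Var}\big(\mathbb E[Y\mid A_i]\big).
$$
All logarithms are natural.

**Theorem 2 (Sharp terminal-credit floor; Bui et al.).** *Suppose that $Y$ has width at most $k$, that $0<\rho\le1/2$ and $\rho\le p_i<1$, and that $\mu\le1/2$. Then*
$$
\boxed{\mathcal C\ge a_k(\rho)(1-\mu)^2\log\frac1{1-\mu},\qquad
a_k(\rho)=\frac{k\rho^{2k-1}(1-\rho)}{(1-\rho^k)^2\log\frac1{1-\rho^k}}.}
$$
*The two sides are equal if and only if the minimal successful coalitions are disjoint, all have size $k$, and all their actors have $p_i=\rho$.*

Appendix B gives the proof. Its induction uses neither $\rho\le1/2$ nor $\mu\le1/2$, and so also yields the following statement.

**Corollary 3 (Unrestricted floor).** *Let $0<\rho<1$. Every read-once formula of width at most $k$ with $\rho\le p_i<1$ satisfies*
$$
\mathcal C\ge\min\Big\{a_k(\rho),\frac{a_1(\rho)}k\Big\}(1-\mu)^2\log\frac1{1-\mu}.
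$$
*The coefficient is optimal for every $k$ and $\rho$.*

For $\rho\le1/2$, this follows from the all-mean profile and examples of Bui et al. The range $\rho>1/2$ lies outside their hypotheses.

## 4 Conclusion

The signal floor follows from log-convexity and one additional estimate at width two. Some separate treatment of that width is to be expected, because it is the only one at which the assumption $\mu\le1/2$ is needed. The gradient bound follows from orthogonality of successive decisions. The proof of the floor relies on disjoint inputs at every gate, so it does not address arbitrary overlapping coalitions.

## Appendix A. Proof of the local-credit bound

### A.1 Proof of Theorem 1

Reveal the trajectory in the order $\mathbf S_0,A_{1,0},\dots,A_{n,0},\mathbf S_1,\dots$. Call a variable an *increment at $(i,h)$* if it is determined once $A_{i,h}$ is revealed and has mean zero given everything earlier. Conditioning gives the following property.

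> **(O)** An increment is orthogonal in $L^2$ to every variable determined before its position. In particular, increments at different positions are orthogonal.

Fix a parameter direction $\xi$. By conditional independence of the actions, both $\xi^\top z_{i,h}$ and $N_{i,h}=q_{i,h}-\mathbb E[q_{i,h}\mid\mathbf S_h]$ are increments at $(i,h)$. Put
$$
X_i=\sum_h\xi^\top z_{i,h},\qquad X=\xi^\top S,\qquad b=g_L^{(1)}-\nabla J_{\widehat R},\qquad \Gamma=\sum_{t=1}^{H-1}\gamma^t.
$$
The difference $G_i-\gamma^h\widehat A_{i,h}=\sum_{t<h}\gamma^tr_{i,t}+\gamma^hV_h$ is determined before the actions of stage $h$. Thus (O) and the likelihood-ratio formula $\nabla\mathbb EG_i=\mathbb E[SG_i]$ give
$$
\xi^\top b=-\sum_i\alpha_i\,\mathbb E[(X-X_i)G_i].
$$
Let $m_{i,t}$ be the midpoint of the range of $e_{i,t}$. Telescoping gives $G_i=v_{i,0}+\sum_{t<H}\gamma^t(N_{i,t}+e_{i,t})$, so for some function $f_i$,
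$$
G_i=f_i(\mathbf S_0)+\sum_{t<H}\gamma^tN_{i,t}+E_i,\qquad
E_i=\sum_{t=1}^{H-1}\gamma^t(e_{i,t}-m_{i,t}),\qquad |E_i|\le\frac{\varepsilon\Gamma}2.
$$
By (O), $X-X_i$ is orthogonal to the first two terms of $G_i$, and also to $X_i$. Hence
$$
|\xi^\top b|\le\sum_i\alpha_i\|X-X_i\|_2\|E_i\|_2
\le\frac{\varepsilon\Gamma}2\|X\|_2
=\frac{\varepsilon\Gamma}2\sqrt{\xi^\top\mathcal I_\pi\xi}.
$$
Taking $\xi\in\ker\mathcal I_\pi$ proves the range assertion. Taking $\xi=\mathcal I_\pi^\dagger b$ proves the bound.

### A.2 Sharpness

The example is that of Bui et al. At stage zero, agent 1 chooses $\sigma\in\{-1,1\}$ with $\Pr(\sigma=1)=1/(1+e^{-\theta})$. Agent 2 observes $\sigma$ afterwards, and all other actions are forced. For a given $\varepsilon>0$, set $q_{2,t}=\sigma\varepsilon/2$ for $1\le t<H$. All other heads and the critic are zero, and $\alpha=(\eta,1-\eta)$.

At $\theta=0$ we have $S=\sigma/2$, $\mathcal I_\pi=1/4$, $g_L^{(1)}=0$ and $\nabla J_{\widehat R}=(1-\eta)\varepsilon\Gamma/4$. The error norm is therefore $(1-\eta)\varepsilon\Gamma/2$. It equals the bound at $\eta=0$ and tends to it as $\eta\downarrow0$. ∎

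## Appendix B. Proof of the signal floor

**Proof roadmap.** Section B.1 restates the floor as an upper bound on a ratio $Q$ and computes how gates act on it. Section B.2 proves two scalar lemmas, and Section B.3 carries out the induction. Theorem 2 and Corollary 3 then follow.

### B.1 Normalization and gate identities

For $0<u<1$ and $t>0$, define
$$
\ell(u)=-\log(1-u),\qquad B(t)=(e^t-1)^2\ell(e^{-t}),\qquad D(t)=\frac{B(t)}{t^2}.
$$
Put $T=-\log\rho$ and $\beta=T^2/(e^T-1)$. Substitution gives
$$
\frac1{a_k(\rho)}=\beta\,kD(kT).\tag{1}
$$
To a read-once formula with mean $u$, energy $C$ and width $w$, attach
$$
t=-\log u,\qquad Q=\frac{(1-u)^2\ell(u)}{\beta C}=\frac{u^2B(t)}{\beta C}.
$$
By (1), the inequality in Theorem 2 says exactly that $Q\le kD(kT)$.

**Leaves.** A single actor with probability $p$ has $C=p(1-p)$. Thus $\beta Q=\ell(p)/(e^{\ell(p)}-1)$, which decreases strictly in $p$. Evaluating at $p=\rho$ gives
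$$
Q\le D(T),\quad\text{with equality exactly when }p=\rho.\tag{2}
$$

**Gates.** Take all gates to be binary, and use subscripts $1,2$ for their inputs. Since $u$ is affine in each $p_i$,
$$
C=\sum_ip_i(1-p_i)(\partial_{p_i}u)^2.
$$
The inputs use disjoint actors. At an AND gate, $u=u_1u_2$, so $C/u^2$ is additive. At an OR gate, $1-u=(1-u_1)(1-u_2)$, so $C/(1-u)^2$ is additive. In particular, $C>0$ throughout. The minimal coalitions of an AND are unions of one from each input, and those of an OR are those of either input. Therefore
$$
\text{AND:}\qquad \frac{B(t)}Q=\frac{B(t_1)}{Q_1}+\frac{B(t_2)}{Q_2},\qquad t=t_1+t_2,\qquad w=w_1+w_2,\tag{3}
$$
$$
\text{OR:}\qquad \frac{\ell(u)}Q=\frac{\ell(u_1)}{Q_1}+\frac{\ell(u_2)}{Q_2},\qquad \ell(u)=\ell(u_1)+\ell(u_2),\qquad w=\max(w_1,w_2).\tag{4}
$$
At an OR gate, $Q$ is thus a harmonic mean of $Q_1$ and $Q_2$ with positive weights.

### B.2 Two scalar lemmas

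**Lemma 4 (Log-convexity).** *The function $\log D$ is convex on $(0,\infty)$. In particular,*
$$
\frac{D(t+s)}{D(t)}\le\frac{D(x+s)}{D(x)}\qquad(0<t\le x,\ s\ge0).\tag{5}
$$
*If $T\ge\log2$ and $k\ge3$, then*
$$
D(x)<D(kT)\qquad(T\le x<kT).\tag{6}
$$

*Proof.* Write
$$
D(t)=\Big(\int_0^1e^{ty}\,dy\Big)^2\,\sum_{m\ge1}\frac{e^{-mt}}m.
$$
A positive mixture of exponentials is log-convex by Hölder's inequality, and products preserve log-convexity. Inequality (5) says that the increments of $\log D$ are nondecreasing.

Let $L=\log2$. The inequality $D(3L)>D(L)$ is equivalent to $49\log(8/7)>9L$. It holds because
$$
49\log\tfrac87>49\big(\tfrac18+\tfrac1{128}\big)>6.3>9L.
$$
Chord slopes of a convex function are nondecreasing in both endpoints. The slope of $\log D$ over $[x,kT]$ is therefore at least its positive slope over $[L,3L]$, which proves (6). ∎

The next lemma is used only for $k=2$.

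**Lemma 5 (Width two).** *For every $T>0$, $D(T)<2D(2T)$. If $0<t_1,t_2\le T$ and $t_1+t_2\ge\log2$, then*
$$
\frac{B(t_1+t_2)}{B(t_1)+B(t_2)}\le\frac{B(2T)}{2B(T)},\tag{7}
$$
*with equality only if $t_1=t_2=T$.*

*Proof.* Expanding the logarithm gives
$$
B(t)=e^t-\frac32+\sum_{m\ge1}\frac{2e^{-mt}}{m(m+1)(m+2)},
$$
so $B$ is strictly convex. Since $B(0+)=0$, we get $B(2T)>2B(T)$, which is the first claim. Convexity also bounds the left side of (7) by $B(2s)/(2B(s))$, where $s=(t_1+t_2)/2\le T$. It remains to show that $B(2s)/B(s)$ increases strictly in $s$ when $v=e^{-s}\le1/\sqrt2$.

Differentiation gives
$$
\frac{B'(s)}{B(s)}=\frac{2-v/\ell(v)}{1-v}.
$$
The midpoint and trapezoid bounds for $v/\ell(v)=\int_0^1(1-v)^y\,dy$ give $\sqrt{1-v}\le v/\ell(v)\le1-v/2$. Using the upper bound at $v^2$ and the lower bound at $v$,
$$
\frac d{ds}\log\frac{B(2s)}{B(s)}
\ge\frac{2+v^2}{1-v^2}-\frac{2-\sqrt{1-v}}{1-v}
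=\frac{(1+v)\sqrt{1-v}-v(2-v)}{1-v^2}.
$$
On $[0,1/\sqrt2]$, the function $(1+v)^2(1-v)$ is concave and $v(2-v)$ is increasing. Their endpoint values give
$$
(1+v)^2(1-v)\ge\frac{2+\sqrt2}4>\frac94-\sqrt2\ge v^2(2-v)^2,
$$
where the middle inequality is $5\sqrt2>7$. The derivative is therefore positive. ∎

### B.3 The induction

**Lemma 6 (Interval bound).** *Let $0<\rho<1$ and $\rho\le p_i<1$. For every read-once formula there is a number $x$ such that*
$$
\boxed{\max(t,T)\le x\le wT,\qquad Q\le wD(x).}
$$

*Proof.* For a leaf, $t\le T$, and (2) allows $x=T$. At a gate, let $x_1,x_2$ be the numbers supplied by its inputs.

At an OR gate, (4) gives $Q\le Q_j$ for some $j$. Since $t\le t_j$ and $w\ge w_j$, take $x=x_j$.

At an AND gate, (3) and Cauchy–Schwarz give
$$
\frac Q{D(t)}
=\frac{(t_1+t_2)^2}{t_1^2D(t_1)/Q_1+t_2^2D(t_2)/Q_2}
\le\frac{Q_1}{D(t_1)}+\frac{Q_2}{D(t_2)}.
$$
Insert $Q_j\le w_jD(x_j)$ and apply (5), using $t_j\le x_j$:
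$$
\begin{aligned}
Q&\le w_1D(x_1)\frac{D(t_1+t_2)}{D(t_1)}+w_2D(x_2)\frac{D(t_1+t_2)}{D(t_2)}\\
&\le w_1D(x_1+t_2)+w_2D(x_2+t_1).
\end{aligned}\tag{8}
$$
Both $x_1+t_2$ and $x_2+t_1$ lie in $[\max(t,T),wT]$, because $\max(t_j,T)\le x_j\le w_jT$. Take $x$ to be one at which $D$ is largest. ∎

### B.4 Proof of Theorem 2

Here $T\ge\log2$. Write $Y$ as an OR of one or more terms on disjoint actors, each a leaf or a formula with an AND gate at its root. Every term has $w\le k$ and mean at most $\mu\le1/2$, so $t\ge\log2$. We claim that every term satisfies
$$
Q\le kD(kT),\quad\text{with equality only if }t=kT.\tag{9}
$$

- *A leaf.* By (2), $Q\le D(T)$, with equality only if $t=T$. This settles $k=1$. For $k\ge2$, Lemma 5 or (6) gives the strict inequality $D(T)<kD(kT)$.
- *An AND gate with $k\ge3$.* Both arguments of $D$ in the last line of (8) lie in $[T,kT]$, so (6) gives the bound. Equality requires $x_1+t_2=x_2+t_1=kT$. Since $t_j\le x_j\le w_jT$ and $w\le k$, this forces $w=k$ and $t_j=w_jT$. Hence $t=kT$.
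- *An AND gate with $k=2$.* Both inputs have width one, so Lemma 6 gives $t_j\le T$ and $Q_j\le D(T)$. By (3) and (7),
$$
Q\le D(T)\frac{B(t_1+t_2)}{B(t_1)+B(t_2)}\le2D(2T),
$$
with equality only if $t=2T$.

No AND gate occurs when $k=1$, so (9) is proved. By (4), the ratio $Q$ of $Y$ is a positively weighted harmonic mean of the ratios of its terms. This proves the floor.

**Equality.** If $Y$ attains the floor, every term attains (9) and has mean $\rho^k$. Let $M$ be a minimal successful coalition of one term. Then
$$
\rho^k\ge\prod_{i\in M}p_i\ge\rho^{|M|}\ge\rho^k,
$$
so $|M|=k$, its actors have $p_i=\rho$, and activation of $M$ accounts for the term's entire success probability. The term has no second minimal coalition, since activating exactly that coalition would be an additional success event of positive probability. Different terms use disjoint actors, so $Y$ has the stated form.

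Conversely, a conjunction of $k$ actors with probability $\rho$ has mean $\rho^k$ and energy $k\rho^{2k-1}(1-\rho)$. It attains the floor, and by (4) so does any OR of disjoint such conjunctions. ∎

### B.5 Proof of Corollary 3

Lemma 6 and convexity of $\log D$ give $Q\le k\max\{D(T),D(kT)\}$. By (1), this is the asserted inequality.

A conjunction of $k$ actors with probability $\rho$ attains $Q=kD(kT)$. For the other endpoint, take the AND of $k$ disjoint ORs, each on $m$ actors with probability $\rho$. The case $k=2$ is an example of Bui et al. By (2) and (4), each OR has $Q=D(T)$, and its value $t=\tau_m$ tends to zero as $m\to\infty$. By (3), the whole formula has
$$
Q=kD(T)\frac{D(k\tau_m)}{D(\tau_m)}\longrightarrow kD(T),
$$
because $D(t)\sim\log(1/t)$ as $t\downarrow0$. The coefficient therefore cannot be increased. ∎
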